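# Local stability pins the residual spectrum of variational autoencoders

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each stationary state of a Gaussian variational autoencoder (VAE) has a residual operator, whose upper spectral edge decides whether a collapsed latent coordinate can reactivate. We ask what values this edge can take when the coordinates already in use are stable. For arbitrary data and unrestricted encoder and decoder functions, we prove that one stable active coordinate confines the edge, from above and below, to the scale of the decoder variance. The bounds involve two shape factors of that coordinate, neither of which can be dropped, and do not involve the data or latent dimension. A companion bound without shape factors controls the reconstruction error in every direction, even with a single latent coordinate. For Gaussian data we find the exact stability boundary of the principal component state. It buckles before the first omitted eigenvalue exceeds 1.704 times the decoder variance.

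*Introduction*—A latent bottleneck is meant to decide which fluctuations of the data are kept. In principal component analysis the decision is final: once the available coordinates are filled, the remaining variance is discarded, however large it is. A nonlinear representation has another option, because a coordinate already in use can bend to absorb a new direction. Whether it does so is a question of local stability.

Variational autoencoders [1,2] make this question precise. The negative evidence lower bound acts as a free energy, and the decoder variance $s$ is a control parameter. Linear VAEs select the leading principal components [3,4]. The stability of complete collapse is known for nonlinear Gaussian VAEs [5] and, with affine decoders, for other latent families [6]. Li [7] recently treated partially collapsed states. Their Hessian splits into an active and a collapsed block, $K=K_A\oplus K_C$. The collapsed block is nonnegative exactly when $s$ is at least the upper edge $\Lambda_*^{(A)}$ of a residual spectrum. That analysis assumes the residual operator is bounded and leaves $K_A\succeq0$ as a separate condition.

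If every coordinate is active, the criterion of Ref. [7] places no restriction on the residual spectrum. Results on perfect reconstruction do not fill this gap, since they concern global optima with enough latent dimensions [8]. We therefore ask: *Which residual spectra are compatible with stability of the active sector alone?*

Here we show that $K_A\succeq0$ ties the residual edge to $s$ on both sides. The instability behind the upper bound has precedents. Flat self-organizing maps wrinkle when the transverse spread of the data is large [9,10], and principal curves are saddle points [11]. Folding in VAEs with too few coordinates is discussed in Ref. [12]. Our bounds hold at arbitrary nonlinear stationary states and for any data with finite variance. All proofs are in the Supplemental Material.

*Active fluctuations*—Let $x\in\mathbb R^N$ have finite second moment. The prior is standard normal, the encoder is $q(z|x)=\prod_j\mathcal N(z_j;\mu_j(x),\sigma_j^2(x))$, and the decoder is $\mathcal N(f(z),sI)$. Our $s$ is the $\sigma'^2$ of Ref. [7]. With $r=x-f(z)$ and $\ell=|r|^2/2s$, the free energy is

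$$
\mathcal F=\Big\langle \mathbb E_q\ell+\sum_j \mathrm{KL}_j\Big\rangle,\qquad \mathrm{KL}_j=\tfrac12(\mu_j^2+\sigma_j^2-1-\ln\sigma_j^2),\tag{1}
$$

where $\langle\cdot\rangle$ averages over the data. The functions $f,\mu,\sigma$ vary freely.

Coordinate $a$ belongs to the active set $A$ unless $(\mu_a,\sigma_a)\equiv(0,1)$. From now on $z$ denotes the active coordinates and $\rho$ their marginal density. Put $\epsilon_a=(z_a-\mu_a)/\sigma_a$, and let $H_k$ be the monic Hermite polynomials. The stationary equations are

$$
f=\mathbb E[x|z],\qquad \mathbb E_q[\ell H_1(\epsilon_a)]=-\sigma_a\mu_a,\qquad \mathbb E_q[\ell H_2(\epsilon_a)]=1-\sigma_a^2.\tag{2}
$$

The residual operator of Ref. [7] and its spectral edge are

$$
\mathcal R_Ah=\mathbb E[r\,h(x)\,|\,z],\qquad \Lambda_*^{(A)}=\|\mathcal R_A\|^2,\tag{3}
$$

with $\mathcal R_A$ acting from $L^2(p_{\rm data})$ to $L^2(\rho;\mathbb R^N)$.

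Fix $a\in A$. For a decoder fluctuation $g(z)$, define

$$
(\mathcal S_kg)(x)=\mathbb E_q[H_k(\epsilon_a)\,r\cdot g],\qquad k=0,1,2,\tag{4}
$$

so that $\mathcal S_0=\mathcal R_A^\dagger$. Along $\delta f=g$, $\delta\mu_a=\sigma_a\alpha(x)$ and $\delta\sigma_a=\sigma_a\beta(x)$, the second variation is

$$
Q=\frac{\|g\|^2}{s}-\frac2s\langle\alpha\,\mathcal S_1g+\beta\,\mathcal S_2g\rangle+\big\langle\alpha^2+2\,\mathbb E_q[\ell H_3]\,\alpha\beta+\kappa_a(x)\beta^2\big\rangle,\tag{5}
$$

where $\kappa_a(x)=2+\mathbb E_q[\ell H_4(\epsilon_a)]$. The coefficient of $\alpha^2$ is exactly one because the width is learned, a familiar property of Gaussian variational approximations [13].

We call a stationary state *stable* if $K_A\succeq0$. The bounds below use only $Q\ge0$ for one coordinate.

*Pinned residual spectrum*—Two dimensionless factors describe the shape of coordinate $a$:

$$
\kappa=\max\{1,\operatorname*{ess\,sup}_x\kappa_a(x)\},\qquad L=1+\ln\frac{\operatorname{ess\,sup}\sigma_a}{\operatorname{ess\,inf}\sigma_a}.\tag{6}
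$$

The first is the stiffness of the posterior width, and the second is its logarithmic range. Linear VAEs have $\kappa=2$ and $L=1$.

Our main result is the following. *At every stable state, and for every active coordinate with finite $\kappa$ and $L$, the residual operator is bounded and*

$$
\boxed{\ \frac{1}{25\,\kappa L^2}\ \le\ \frac{\Lambda_*^{(A)}}{s}\ \le\ \big(\sqrt{\pi/2}+\sqrt\kappa\big)^2L.\ }\tag{7}
$$

A state that violates either inequality is a saddle point, whether or not a spare coordinate is available.

The mechanism is simple. Multiplying $g$ by a plane wave in $z_a$ preserves its norm. As functions of the wave number, the three couplings in Eq. (4) become $u$, $u'$ and $u''+u$, up to phases, for a single function $u$. Stability bounds the last two, and these determine $u$ at zero wave number. For the lower bound, we establish the sum rule

$$
\|\mathcal S_0\,\partial_af\|^2+\|\mathcal S_1\,\partial_af\|^2=s\,\|\partial_af\|^2.\tag{8}
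$$

It prevents $u$ and $u'$ from both being small, and a bound on $u''+u$ then prevents $u$ from being small at all wave numbers.

Both shape factors are needed. For two-point data at small $s$, there are stable states with $L=1$, $\kappa\to\infty$ and $\kappa\Lambda_*^{(A)}/s\to1$. There are also finite data sets with stable states for which $\kappa$ stays bounded, $L\to\infty$ and $\Lambda_*^{(A)}/s\ge cL$. Thus the powers of $\kappa$ in the lower bound and of $L$ in the upper bound are optimal.

The residual itself obeys a bound without shape factors. *At every stable state, for every $a\in A$, every unit vector $e$ and every $t>0$,*

$$
\mathbb P\big(|e\cdot r|\ge t\big)\le5\left[\frac{s\,(1+\langle\mathrm{KL}_a\rangle)}{t^2}\right]^{1/5}.\tag{9}
$$

The typical error in every direction is therefore at most of order $\sqrt{s(1+\langle\mathrm{KL}_a\rangle)}$, even if $|A|=1$ and $N$ is large. For fixed data, the mean squared error tends to zero along any family of stable states with $s(1+\langle\mathrm{KL}_a\rangle)\to0$. A stable decoder curve of moderate rate must pass close to almost all of the data.

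*Buckling of principal components*—Let the data be Gaussian with covariance eigenvalues $\lambda_1\ge\dots\ge\lambda_N>0$. For $n<N$ and $s<\lambda_n$, consider the linear state that represents the first $n$ principal components. Among linear VAEs with $n$ coordinates it is optimal for all such $s$ [4]. Let $p=s/\lambda_n$ be its largest posterior variance, and define

$$
M(p)=\max_{k\ge1}\mathbb P\big(\mathrm{Bin}(k,p)\in\{1,2\}\big),\qquad M_1(p)=\max_{k\ge1}\mathbb P\big(\mathrm{Bin}(k,p)=1\big).\tag{10}
$$

*Against unrestricted fluctuations, the exact stability condition and residual edge are*

$$
K_A\succeq0\iff\lambda_{n+1}M(p)\le s,\qquad \Lambda_*^{(A)}=\max\{\lambda_{n+1},\,sM_1(p)\}.\tag{11}
$$

Consequently, every stable state of this family satisfies

$$
\frac1e\le\frac{\Lambda_*^{(A)}}{s}\le(\sqrt2-1)\,e^{\sqrt2}\approx1.704,\tag{12}
$$

and both constants are best possible.

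For $\lambda_n>\lambda_{n+1}$, stability is lost at a single threshold $s_c\in[0.586\lambda_{n+1},\lambda_{n+1})$. A spare coordinate would have activated at $s=\lambda_{n+1}$, so the bottleneck only postpones the instability. The soft mode bends the weakest active coordinate into the first omitted direction, $\delta f\propto e_{n+1}H_k(z_n)$. Its degree is the least $k$ with $\binom k2p^2\ge(1-p)^2$. If $\lambda_n/\lambda_{n+1}\le3/2$, the mode is quadratic and

$$
s_c=\lambda_n\,(2-\lambda_n/\lambda_{n+1}).\tag{13}
$$

For $\lambda_i=e^{-0.1(i-1)}$ and $n=4$, this gives $s_c\approx0.663$. That value lies inside the interval scanned in Ref. [7] with a Gaussian mixture of the same covariance. Such an instability would not show in the count of active coordinates.

*Discussion and conclusions*—The active and collapsed blocks of the Hessian do not couple, but they are built from the same residual field. As a result, stability of the active block constrains the spectrum that governs the collapsed one. Up to the shape factors, a stable representation always stays within a constant factor of the reactivation threshold.

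These statements concern unrestricted functions. A finite network may be unable to form the required wrinkles, so a trained model far above the upper bound in Eq. (7) is held there by its architecture or by incomplete optimization. The analysis is also second order and does not identify the state reached after buckling. We have not determined whether the upper bound needs $\kappa$, whether the lower bound needs $L^2$, or whether the exponent in Eq. (9) can be improved.

## References

1. D. P. Kingma and M. Welling, arXiv:1312.6114.
2. D. J. Rezende, S. Mohamed, and D. Wierstra, arXiv:1401.4082.
3. M. E. Tipping and C. M. Bishop, J. R. Stat. Soc. B **61**, 611 (1999).
4. J. Lucas, G. Tucker, R. Grosse, and M. Norouzi, arXiv:1911.02469.
5. Z. Li, F. Zhang, Z. Zhang, and Y. Chen, arXiv:2510.01621.
6. D. Doutsas and B. Figliuzzi, arXiv:2612.25602.
7. Z. Li, *Residual spectral instabilities in representation learning*, arXiv:2610.11257.
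8. B. Dai and D. Wipf, arXiv:1903.05789.
9. H. Ritter and K. Schulten, Biol. Cybern. **60**, 59 (1988).
10. T. Graepel, M. Burger, and K. Obermayer, Phys. Rev. E **56**, 3876 (1997).
11. T. Duchamp and W. Stuetzle, Ann. Statist. **24**, 1511 (1996).
12. S. V. Kalinin, arXiv:2611.19972.
13. M. Opper and C. Archambeau, Neural Comput. **21**, 786 (2009).
14. E. Landau, Proc. London Math. Soc. (2) **13**, 43 (1914).
15. W. Hoeffding, Ann. Math. Statist. **27**, 713 (1956).

---

# Supplemental Material

## Assumptions and channel inequalities

We consider solutions of Eq. (2) with finite free energy and with

$$
\mathbb E_q\Big[|r|^2\Big(1+\sum_a\epsilon_a^4\Big)\Big]<\infty\quad\text{for almost every }x.\tag{S1}
$$

This condition makes the Hessian coefficients finite and is automatic for bounded data. Stability is required only for $g\in L^2(\rho;\mathbb R^N)$ and for bounded $\alpha,\beta$ supported where (S1) is bounded. Every term of $Q$ is then finite. We fix $a$ and drop it from $\mu_a,\sigma_a,\epsilon_a$.

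The derivatives of the Gaussian density are

$$
\sigma\partial_\mu q=H_1q,\qquad \sigma\partial_\sigma q=\sigma^2\partial_\mu^2q=H_2q,\qquad \sigma^2\partial_\mu\partial_\sigma q=H_3q,\qquad \sigma^2\partial_\sigma^2q=(H_4+H_2)q.
$$

The coefficient of $\alpha^2$ in the second variation is therefore $\mathbb E_q[\ell H_2]+\sigma^2$. That of $\beta^2$ is $\mathbb E_q[\ell(H_4+H_2)]+\sigma^2+1$. Equation (2) reduces these to $1$ and $\kappa_a(x)$, which gives Eq. (5).

By (S1) and Cauchy–Schwarz, $\mathcal S_kg$ is finite almost everywhere. Let $E$ be a set on which (S1), $\mathcal S_1g$ and $\mathcal S_2g$ are bounded. We make two choices of test field:

- With $\beta=0$ and $\alpha=1_E\mathcal S_1g/s$, we get $Q=\|g\|^2/s-\|1_E\mathcal S_1g\|^2/s^2$.
- With $\alpha=0$ and $\beta=1_E\mathcal S_2g/(s\kappa)$, we get $Q\le\|g\|^2/s-\|1_E\mathcal S_2g\|^2/(s^2\kappa)$.

Letting $E$ increase to the whole space, stability yields

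$$
\|\mathcal S_1g\|\le\sqrt s\,\|g\|,\qquad \|\mathcal S_2g\|\le\sqrt{\kappa s}\,\|g\|.\tag{S2}
$$

Both inequalities extend to complex $g$ by taking real and imaginary parts.

Equation (2) also gives $\mathbb E[|r|^2\epsilon^2]=\mathbb E|r|^2+2s\langle1-\sigma^2\rangle<\infty$. Testing against bounded $g$ then shows that

$$
\mathcal S_k^\dagger h=\mathbb E[H_k(\epsilon)\,r\,h\,|\,z],\qquad k=0,1,\tag{S3}
$$

whenever $\mathcal S_k$ is bounded.

## Modulated fluctuations and the upper bound

For a given $g$, define

$$
u_x(\tau)=\mathbb E_q[r\cdot g\;e^{i\tau\epsilon}].
$$

For almost every $x$, this function is bounded and has two bounded continuous derivatives. The field $g_\omega=e^{i\omega z_a}g$ has the same norm as $g$. At $\tau=\omega\sigma(x)$,

$$
\mathcal S_0g_\omega=e^{i\omega\mu}u,\qquad \mathcal S_1g_\omega=-ie^{i\omega\mu}u',\qquad \mathcal S_2g_\omega=-e^{i\omega\mu}(u''+u).\tag{S4}
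$$

The bounds (S2) hold at fixed $\omega$, whereas we need averages over $\tau$. The following estimate converts one into the other.

*Averaging estimate.* Let $m$ be a probability density on $(0,\infty)$ such that $\tau m(\tau)$ is unimodal and at most $1$. Suppose that $\sigma\in[\sigma_-,\sigma_+]$ on a set $S$, and put $L_S=1+\ln(\sigma_+/\sigma_-)$. If $\|V(\omega,\cdot)\|\le c$ for every $\omega>0$, then

$$
\Big\|1_S\int_0^\infty V(\tau/\sigma(x),x)\,m(\tau)\,d\tau\Big\|\le c\sqrt{L_S}.\tag{S5}
$$

To prove this, apply Jensen's inequality and substitute $\tau=\omega\sigma(x)$. On $S$, the squared integral is at most

$$
\int_0^\infty|V(\omega,x)|^2\,\bar m(\omega)\,\frac{d\omega}{\omega},\qquad \bar m(\omega)=\sup_{\sigma_-\le\sigma\le\sigma_+}\omega\sigma\,m(\omega\sigma).
$$

In the variable $\ln\omega$, the function $\bar m$ is the upper envelope of translates of a unimodal function of integral one. The translates range over an interval of length $\ln(\sigma_+/\sigma_-)$. Hence

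$$
\int\bar m\,\frac{d\omega}{\omega}=1+\max_\tau[\tau m(\tau)]\,\ln\frac{\sigma_+}{\sigma_-}\le L_S.
$$

Averaging over $x$ proves (S5).

We use the densities $\tau e^{-\tau^2/2}$, $\sqrt{2/\pi}\,\tau^2e^{-\tau^2/2}$ and $T^{-1}e^{-\tau/T}$. For these, $\max\tau m$ equals $2/e$, $\sqrt{54/\pi}\,e^{-3/2}<0.93$ and $1/e$, respectively.

The remaining step is an interpolation in the spirit of Landau's inequality [14]. Integrating the derivative of $(\tau u'-u)e^{-\tau^2/2}$ gives

$$
u(0)=\int_0^\infty(u''+u)\,\tau e^{-\tau^2/2}\,d\tau-\int_0^\infty u'\,\tau^2e^{-\tau^2/2}\,d\tau.\tag{S6}
$$

Since $u(0)=\mathcal S_0g$, Eqs. (S2), (S4) and (S5) imply

$$
\|\mathcal S_0g\|\le\big(\sqrt\kappa+\sqrt{\pi/2}\big)\sqrt{Ls}\,\|g\|.
$$

By (S3), $\mathcal R_A=\mathcal S_0^\dagger$ is bounded and obeys the upper bound in Eq. (7).

## Sum rule and the lower bound

Since $L<\infty$, the width $\sigma$ is bounded below. Thus $\rho$ and $\rho f$ are absolutely continuous on almost every line parallel to the $z_a$ axis, and may be differentiated under the integral. Using $\partial_aq=-q\epsilon/\sigma$, we find

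$$
g_a:=\partial_af=-\mathbb E[r\epsilon/\sigma\,|\,z]=-\mathcal S_1^\dagger(1/\sigma)\in L^2(\rho;\mathbb R^N).\tag{S7}
$$

Gaussian integration by parts gives $\mathbb E_q[\ell H_{k+1}]=-(\sigma/s)\,\mathcal S_kg_a$ for $k=0,1$. Equation (2) therefore becomes

$$
\mathcal S_0g_a=s\mu,\qquad \mathcal S_1g_a=-s(\sigma^{-1}-\sigma).\tag{S8}
$$

In particular, $g_a\ne0$ because $a$ is active. Equations (S7) and (S8) give $\|g_a\|^2=s\langle\sigma^{-2}-1\rangle$.

Next, $\mathbb E[r|z]=0$ implies

$$
\mathcal S_0^\dagger\mu+\mathcal S_1^\dagger\sigma=\mathbb E[r\,z_a|z]=0.\tag{S9}
$$

Pairing this with $g_a$ recovers the moment identity $\langle\mu^2+\sigma^2\rangle=1$ (see also Ref. [12]). Hence

$$
\|\mathcal S_0g_a\|^2+\|\mathcal S_1g_a\|^2=s^2\langle\mu^2+\sigma^2-2+\sigma^{-2}\rangle=s\|g_a\|^2,
$$

which is Eq. (8).

Now take $g=g_a/\|g_a\|$ and $m_T(\tau)=T^{-1}e^{-\tau/T}$ with $T\le1$. Two integrations by parts give

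$$
u'(0)+\frac{u(0)}T=\Big(T+\frac1T\Big)\int_0^\infty u\,m_T\,d\tau-T\int_0^\infty(u''+u)\,m_T\,d\tau.
$$

Here $u(0)=\mathcal S_0g$ is real and $u'(0)=i\mathcal S_1g$ is imaginary. By Eq. (8), the left side has norm at least $\sqrt s$. Applying (S2), (S4) and (S5) to the right side yields

$$
\sqrt s\le\sqrt L\,\Big[(T+T^{-1})\sqrt{\Lambda_*^{(A)}}+T\sqrt{\kappa s}\Big].
$$

Choose $T=1/(2\sqrt{\kappa L})\le1/2$, so that $T+T^{-1}\le\frac52\sqrt{\kappa L}$. Then $\sqrt s\le5\sqrt\kappa\,L\sqrt{\Lambda_*^{(A)}}$, which is the lower bound in Eq. (7).

## Tail of the residual

This section uses only the first inequality in (S2), so $\kappa$ and $L$ may be infinite.

Put $r_e=e\cdot r$. Test with the unit-norm field $g=e\exp[i(k\,e\cdot f+\omega z_a)]$, for real $k$ and $\omega$. Since $e\cdot f=e\cdot x-r_e$, removing a phase that depends only on $x$ gives

$$
\big\|\mathbb E_q[\epsilon\,r_e\,e^{-ikr_e+i\omega\sigma\epsilon}]\big\|\le\sqrt s.
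$$

Take half the difference of the real parts at $\omega$ and $-\omega$. This gives

$$
\big\|\mathbb E_q[\epsilon\,r_e\sin(kr_e)\sin(\omega\sigma\epsilon)]\big\|\le\sqrt s.
$$

Average over $k>0$ with density $te^{-tk}$. Then apply (S5) with $m(\tau)=\delta e^{-\delta\tau}$. Using $\int_0^\infty\sin(ky)\,te^{-tk}dk=ty/(t^2+y^2)$, we obtain

$$
\Big\|1_S\,\mathbb E_q\Big[\frac{\epsilon^2}{\delta^2+\epsilon^2}\,\frac{r_e^2}{t^2+r_e^2}\Big]\Big\|\le\frac{\sqrt{L_Ss}}{t\delta}.
$$

Pointwise,

$$
1_{\{|r_e|\ge t\}}\le\frac{\delta^2}{\delta^2+\epsilon^2}+\frac{2\epsilon^2}{\delta^2+\epsilon^2}\,\frac{r_e^2}{t^2+r_e^2}.
$$

The first term has mean at most $\sqrt{\pi/2}\,\delta$. Optimizing over $\delta$ gives

$$
\mathbb P(|r_e|\ge t,\ x\in S)\le2\,(2\pi L_Ss/t^2)^{1/4}.\tag{S10}
$$

Finally, $|\ln\sigma|\le\mathrm{KL}_a+\frac12$. For $0<\eta\le1$, let

$$
S=\big\{x:\ |\ln\sigma|\le(\langle\mathrm{KL}_a\rangle+\tfrac12)/\eta\big\}.
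$$

Then $\mathbb P(S^c)\le\eta$ by Markov's inequality, and $L_S\le2(1+\langle\mathrm{KL}_a\rangle)/\eta$.

Write $y=s(1+\langle\mathrm{KL}_a\rangle)/t^2$. If $y\le1$, take $\eta=y^{1/5}$. The total probability is then at most $[1+2(4\pi)^{1/4}]\,y^{1/5}<5y^{1/5}$. If $y>1$, there is nothing to prove. This establishes Eq. (9).

For fixed data, the variables $|r|^2\le2|x|^2+2\mathbb E[|x|^2|z]$ are uniformly integrable over all encoders. Convergence of $r$ to zero in probability therefore implies $\mathbb E|r|^2\to0$.

## Gaussian data and the principal component state

Center the data and use principal axes. For $a\le n$, put $p_a=s/\lambda_a$ and $\xi_a=x_a/\sqrt{\lambda_a}$. The state is

$$
z_a=\sqrt{1-p_a}\,\xi_a+\sqrt{p_a}\,\epsilon_a,\qquad f_a=\sqrt{\lambda_a-s}\,z_a,
$$

with $f_b=0$ for $b>n$. It satisfies Eq. (2), and $\rho$ is standard normal. Given $z$, the first $n$ components $r_A$ of the residual have covariance $sI$.

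The loss $\ell$ is a sum of quadratics, each in a single $\epsilon_a$. Thus $\kappa_a=2$, and all cross terms between encoder fluctuations vanish. With $h=\sum_a[\alpha_aH_1(\epsilon_a)+\beta_aH_2(\epsilon_a)]$, the full active form is

$$
Q=\frac{\|g\|^2}{s}-\frac2s\,\mathbb E[r\cdot g\;h]+\mathbb E h^2.
$$

Let $\Pi$ be the orthogonal projection onto functions of the form $h$. Minimizing over $h$ shows that stability is equivalent to

$$
\|\Pi(r\cdot g)\|^2\le s\|g\|^2\quad\text{for all }g.\tag{S11}
$$

Write $r\cdot g=r_A\cdot g_A+\sum_{b>n}x_bg_b$. These terms have different parities in the variables $x_b$, so their projections are orthogonal. The first term always satisfies (S11), because $\|r_A\cdot g_A\|^2=s\|g_A\|^2$.

For the other terms, $\Pi(x_bg_b)=x_b\,\Pi g_b$. Expand $g_b$ in the orthonormal product Hermite polynomials $h_{\mathbf k}(z)$. In each coordinate,

$$
h_k(z_a)=\sum_{j=0}^k\Big[\binom kjp_a^j(1-p_a)^{k-j}\Big]^{1/2}h_j(\epsilon_a)\,h_{k-j}(\xi_a).\tag{S12}
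$$

The functions $\Pi h_{\mathbf k}$ are therefore mutually orthogonal. Let $J_a\sim\mathrm{Bin}(k_a,p_a)$ be independent, and put $|J|=\sum_aJ_a$. Then $\|\Pi h_{\mathbf k}\|^2$ is the probability that exactly one $J_a$ is nonzero and equals $1$ or $2$. This is at most $\mathbb P(|J|\in\{1,2\})$.

The variable $|J|$ is a sum of Bernoulli variables with parameters in $[0,p]$, where $p=p_n$. Any probability for $|J|$ is affine in each parameter. It is therefore maximized when each parameter is $0$ or $p$ (compare Ref. [15]). It follows that

$$
\sup_{\mathbf k}\|\Pi h_{\mathbf k}\|^2=M(p),
$$

attained with $\mathbf k$ supported on coordinate $n$. This proves the stability condition in Eq. (11). The same argument shows that $M$ and $M_1$ are nondecreasing.

The residual operator splits by the same parities. By the $j=0$ term of (S12), the block $g_b$ has eigenvalues $\lambda_b\prod_a(1-p_a)^{k_a}$. The largest of these is $\lambda_{n+1}$.

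On functions of $x_1,\dots,x_n$, Gaussian integration by parts gives $\mathcal R_Ah=s\,\mathbb E[\nabla h|z]$. The images of the $h_{\mathbf k}(\xi)$ are orthogonal, with squared norms

$$
s\sum_ak_ap_a\prod_{c\le n}(1-p_c)^{k_c-\delta_{ac}}=s\,\mathbb P(|J|=1).
$$

Their supremum is $sM_1(p)$, which completes the proof of Eq. (11).

To obtain the constants, let $P_k=\mathbb P(\mathrm{Bin}(k,p)\in\{1,2\})$. Then

$$
P_{k+1}-P_k=p(1-p)^{k-2}\Big[(1-p)^2-\binom k2p^2\Big].
$$

This identifies the maximizing degree stated in the main text. As $p\to0$, that degree satisfies $kp\to\sqrt2$, so $M(p)\to(1+\sqrt2)e^{-\sqrt2}$. Likewise, $M_1$ is attained at $k=\lfloor1/p\rfloor$ and tends to $1/e$.

Monotonicity and $M_1\le1$ now give Eq. (12). As $p\to0$, its two ends are approached by taking $\lambda_{n+1}\le s/e$ and $\lambda_{n+1}=s/M(p)$, respectively.

Direct differentiation shows that $P_k/p$ is decreasing for each $k\ge2$. The condition $M(p)/p\le\lambda_n/\lambda_{n+1}$ therefore has a single threshold, at which $s_c=\lambda_{n+1}M(p)$. For $p\ge1/2$ we have $M(p)=p(2-p)$, which gives Eq. (13).

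## Necessity of the shape factors

In this section the data set is finite and there is one latent coordinate. Substituting $f=\mathbb E[x|z]$ into $\mathcal F$ gives a smooth function $G$ of the encoder parameters. Its Hessian at a stationary state is $\min_gQ$. We call the state *nondegenerate* if this Hessian is positive definite. A nondegenerate state is stable.

### Two-point data

Let $x=\pm1$ with equal probabilities. The symmetric stationary state is known [12]. We need its stability, stiffness and residual edge.

Parametrize $\mu_\pm=\mu_0\pm\sigma\sqrt\gamma$ and $\sigma_\pm=\sigma e^{\pm\eta}$. Up to a constant,

$$
G=\frac{D(\gamma,\eta)}{2s}+\frac12\big[\mu_0^2+\sigma^2(\gamma+\cosh2\eta)\big]-\ln\sigma,\qquad D=\int\sqrt{q_+q_-}\;\operatorname{sech}\Big(\tfrac12\ln\frac{q_+}{q_-}\Big)dz.
$$

Put $\theta=\sqrt\gamma\,(z-\mu_0)/\sigma$ and $W=\gamma-1+\theta^2/\gamma$. As densities in $\theta$,

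$$
\sqrt{q_+q_-}=\frac{e^{-\frac12(W+1)\cosh2\eta-\theta\sinh2\eta}}{\sqrt{2\pi\gamma}},\qquad \tfrac12\ln\frac{q_+}{q_-}=\theta\cosh2\eta+\tfrac12(W+1)\sinh2\eta-\eta.
$$

The function $D$ is even in $\eta$. With $\psi=\operatorname{sech}\theta$,

$$
D=\frac{e^{-\gamma/2}}{\sqrt{2\pi\gamma}}\int\Big\{\psi+\eta^2\big[(2\theta^2-W-1)\psi+2\theta(1-W)\psi'+\tfrac12W^2\psi''\big]\Big\}e^{-\theta^2/2\gamma}d\theta+O(\eta^4).
$$

We have $\int\psi=\pi$, $\int\theta\psi'=-\pi$, $\int\psi''=0$ and $\int\theta^2\psi''=2\pi$. The weighted integral of the square bracket is therefore

$$
-\pi\gamma+2\pi\gamma-\tfrac12\pi\gamma+O(1),
$$

which is positive for large $\gamma$. Also, $v(\gamma)=D(\gamma,0)$ satisfies $v'\sim-v/2$ and $v''\sim v/4$.

The point $\mu_0=\eta=0$, $\sigma^2=1/(1+\gamma)$ is stationary for $s=-(1+\gamma)v'(\gamma)$, and this $s$ tends to zero as $\gamma\to\infty$. The $\mu_0$ and $\eta$ directions decouple and have positive curvature. In the remaining block, $\partial_\sigma^2G>0$, and the Schur complement is

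$$
\frac{v''}{2s}-\frac1{2(1+\gamma)^2}\sim\frac1{4\gamma}>0.
$$

The state is thus nondegenerate for large $\gamma$.

For constant $\sigma$, Eqs. (S7)–(S9) give $\mathcal R_A^\dagger\mathcal R_A\,\mu=s\sigma^2\mu$. The constants and $\mu$ span all functions of $x$, and $\mathcal R_A1=0$. Hence $\Lambda_*^{(A)}=s/(1+\gamma)$.

For $x=1$, the weight $q_+\ell$ is proportional to $e^{-\theta}\psi^2e^{-\theta^2/2\gamma}$, and $\epsilon=(\theta-\gamma)/\sqrt\gamma$. Thus $\mathbb E_q[\ell H_4]\sim\gamma\,\mathbb E_q[\ell H_2]\sim\gamma$. The point $x=-1$ is symmetric. We conclude that $L=1$, $\kappa\sim\gamma$ and $\kappa\Lambda_*^{(A)}/s\to1$.

### Rare points on many scales

*Adding rare points.* Take a nondegenerate state with decoder $f$ and largest width $\sigma_*$. Consider finitely many points $y_\nu$ such that each function

$$
\phi_\nu(\mu,\sigma)=\frac1{2s}\mathbb E|y_\nu-f(\mu+\sigma\epsilon)|^2+\frac12(\mu^2+\sigma^2)-\ln\sigma
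$$

has a nondegenerate local minimum with $\sigma<\sigma_*$. Add each point with weight $w$ and renormalize the old weights. For small $w>0$, there is a nondegenerate state whose encoders converge, as $w\to0$, to the old encoders and to these minima.

To see this, let $\vartheta_0$ and $\vartheta$ denote the old and new encoder parameters. The condition $\sigma<\sigma_*$ makes $q_\nu/\rho$ and its parameter derivatives locally uniformly bounded. Hence $G$ is smooth up to $w=0$, and

$$
G=G_0(\vartheta_0)+w\Big[\sum_\nu\phi_\nu+c(\vartheta_0)\Big]+O(w^2).
$$

At $w=0$, the map $(\nabla_{\vartheta_0}G,\ w^{-1}\nabla_\vartheta G)$ has an invertible block triangular Jacobian, so the implicit function theorem applies. After rescaling the $\vartheta$ directions by $w^{-1/2}$, the Hessian converges to a positive definite block diagonal matrix.

*A curved decoder.* Embed the two-point data in $\mathbb R^2$ and consider $y=(0,1)$. Let $(\mu',\varsigma)$ be the mean and width of $\theta/\sqrt s$. As $\gamma\to\infty$, the function $\phi$ converges locally in $C^2$, up to a constant, to $\frac12(\mu'^2+\varsigma^2)-\ln\varsigma$. It therefore has a nondegenerate minimum of width below $\sigma_*$.

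Fix a large $\gamma$, and hence $s$, and add this point with a small fixed weight. The three posteriors are linearly independent functions, and the three data points are affinely independent. The new decoder is thus analytic and not contained in a line. Consequently, $\det(f',f'')\ne0$ on some compact interval $I$. All derivatives of $f$ have polynomial growth.

*Many scales.* For $\mu\in I$ and small $\sigma$, the equations $\nabla\phi=0$ are linear in $y$. Their matrix $(\mathbb E_qf',\mathbb E_qf'')$ is uniformly invertible, so they have a solution $y=O(\sigma^{-2})$. For this solution,

$$
\mathbb E_q[\ell H_3]=\sigma^3\mathbb E_q\ell'''=O(\sigma),\qquad \mathbb E_q[\ell H_4]=\sigma^4\mathbb E_q\ell''''=O(\sigma^2).
$$

The encoder matrix in Eq. (5) therefore tends to $\operatorname{diag}(1,2)$.

Fix a large $j_0$. Add such points, with small weight $w$, for all pairs

$$
\sigma_\nu=2^{-j},\qquad j_0\le j<j_0+K,\qquad \mu_\nu\in I\cap2^{-j}\mathbb Z.
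$$

The resulting state is nondegenerate. It has $\kappa=O(1)$ and $L=K\ln2+O(1)$, uniformly in $K$.

We claim that, for small $w$ and with $C$ independent of $K$,

$$
\sum_\nu\sum_{k=1,2}\sigma_\nu\,\big|\mathbb E_{q_\nu}[H_k\,g]\big|^2\le C\|g\|^2\qquad\text{for all }g\in L^2(\rho).\tag{S13}
$$

For fixed $K$, the best constant is an eigenvalue of a finite Gram matrix that is continuous in $w$. It suffices to treat $w=0$.

Put $V=\sigma_\nu^2+\sigma_{\nu'}^2$. Since $q_\nu H_k=(-\sigma_\nu\partial_z)^kq_\nu$, the overlaps $\Gamma_{\nu\nu'}=\int(q_\nu H_k)(q_{\nu'}H_k)\,dz$ satisfy

$$
|\Gamma_{\nu\nu'}|\le C\Big(\frac{\sigma_\nu\sigma_{\nu'}}{V}\Big)^kV^{-1/2}e^{-(\mu_\nu-\mu_{\nu'})^2/4V}.
$$

Summing first over positions gives $\sum_{\nu'}|\Gamma_{\nu\nu'}|\sigma_{\nu'}\le C\sum_{j'}2^{-|j-j'|}$. These row sums bound the spectrum of the Gram matrix $\sqrt{\sigma_\nu\sigma_{\nu'}}\,\Gamma_{\nu\nu'}$. Thus (S13) holds with the Lebesgue norm on the right.

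Apply this to the part of $g$ within distance one of $I$, where $\rho$ is bounded below. For the rest of $g$, use Cauchy–Schwarz. Since $\rho$ dominates a fixed Gaussian, the integrals of $q_\nu^2H_k^2/\rho$ over that region are $O(e^{-1/(4\sigma_\nu^2)})$, and these are summable. This proves (S13).

*A transverse residual.* Split each $y_\nu$ into the two points $(y_\nu,\pm b_\nu)\in\mathbb R^3$, each with weight $w/2$ and the same encoder. Choose distinct $b_\nu>0$ with

$$
\frac{s\sigma_\nu}{4C}\le wb_\nu^2\le\frac{s\sigma_\nu}{2C}.
$$

The decoder is unchanged and $\ell$ shifts by constants, so the state remains stationary with the same $\kappa$ and $L$.

Reflection of the third axis splits $Q$ into even and odd parts. The even part is the previous form. In the odd part, $\delta f=g\,e_3$, and each encoder matrix is at least $\frac12I$. Minimizing over the encoder fluctuations and using (S13) gives

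$$
Q\ge\frac{\|g\|^2}{s}-\frac2{s^2}\sum_\nu wb_\nu^2\sum_{k=1,2}\big|\mathbb E_{q_\nu}[H_kg]\big|^2\ge0.
$$

The state is therefore stable. Testing $\mathcal R_A^\dagger$ on the constant field $e_3$ gives

$$
\Lambda_*^{(A)}\ge\sum_\nu wb_\nu^2\ge\frac{s}{4C}\sum_\nu\sigma_\nu\ge\frac{s\,|I|}{8C}\,K.
$$

Hence $\Lambda_*^{(A)}/s\ge cL$ with $\kappa$ bounded, as claimed.
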